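# The Exact Price of Credibility in Confounding Robust Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lower confidence bounds on the value of a policy under the marginal sensitivity model. We call such a bound *credible* if it is valid in finite samples for every reward distribution, and we ask how close a credible bound can come to the sharp bound. Suppose that the law of contexts and actions is known, and that the reward density is smooth in the reward and $s$-Hölder in a $d$-dimensional context. We prove that for all $s$ and $d$ the optimal gap is $n^{-\zeta}$, up to an arbitrarily small change in the exponent, where

$$\zeta=\min\Big\{\frac12,\ \frac{8s}{4s+3d},\ \max\Big(\frac{2s}{s+d},\ \frac{2s}{2s+d}+\frac2{d+3}\Big)\Big\}.$$

The smoothness threshold for the parametric rate is therefore $d/4$ when $d\le9$, and it rises to $d/3$ when $d\ge17$. Bounds that evaluate a fitted dual solution need $d/2$, whereas point estimation needs only $d/4$ in every dimension. Our procedure certifies the value of a dual solution that is too complex to learn. The matching impossibility result hides a thin layer of probability along a random quantile surface.

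## 1 INTRODUCTION

The value of a policy cannot be identified from logged data when the logged actions depend on unobserved variables. Sensitivity analysis limits the strength of this dependence and reports the worst value compatible with the data. Under the marginal sensitivity model of Tan (2006), a tight report must respect infinitely many conditional moment constraints (Dorn and Guo, 2023).

Ishikawa and He (2023) approximate these constraints with kernels. They observe that hard constraints can make the estimate optimistic, while soft constraints can make it pessimistic, and they describe this as a trade-off between sharpness and credibility. This raises a question about the problem itself. If a bound must be valid with no assumption on the rewards, how sharp can it be when the rewards happen to be well behaved?

The established way to obtain validity is to fit a dual solution and evaluate it on held-out data. The optimal dual solution is a conditional quantile, and the loss in sharpness is quadratic in the error of the fit. Under $s$-Hölder smoothness, the worst-case loss is thus of order $n^{-2s/(2s+d)}$ at best (Stone, 1982). We show that this barrier can be passed, and we determine by how much.

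**Our contributions.** First, we construct a credible bound with the exponent $\zeta$ above. It improves on fitted dual solutions whenever $s<d/2$.

Second, we prove that no credible bound has a better exponent. We also show that point estimation is strictly faster whenever $\zeta<1/2$, so the trade-off is then unavoidable.

Third, we treat an unknown context distribution. We attain the exponent $\min\{1/2,\,2s/(s+d)\}$, and so the threshold is still exactly $d/3$ for $d\ge17$.

**Related work.** Dorn, Guo and Kallus (2025) showed that sensitivity bounds stay valid when the quantile is misspecified. Ji, Lei and Spector (2023) developed this use of weak duality for general partial identification, and they ask for validity and sharpness together as we do. Ishikawa, He and Kanamori (2023) and Hess et al. (2025) give first-order asymptotics for sharp policy bounds. In all of these works, sharpness rests on an accurate fitted dual solution.

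Quadratic corrections and the threshold $d/4$ come from functional estimation (Bickel and Ritov, 1988; Robins et al., 2008; see also Zhang, Liu and Zhang, 2026), where inference relies on smoothness. For squared error, U-statistics can assess a regression function that cannot be learned (Kong and Valiant, 2018; Liu, Mukherjee and Robins, 2020; Lee and Barber, 2021). Our dual loss has a kink, so its curvature depends on a density that need not exist. This is the source of the third term in $\zeta$. One-sided inference without regularity assumptions goes back to Donoho (1988).

Our proofs use piecewise polynomial wavelets (Alpert, 1993), the second moment method (Ingster and Suslina, 2003) and moment matching (Lepski, Nemirovski and Spokoiny, 1999). The scale $n^{-s/(s+d)}$ is familiar from boundary estimation (Korostelev and Tsybakov, 1993). Arias-Castro et al. (2008) used the idea of hiding a signal along an unpredictable random path.

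## 2 BACKGROUNDS AND PROBLEM SETTINGS

### 2.1 Confounded Offline Contextual Bandits

We observe $n$ independent copies of a context $X\in[0,1]^d$, an action $T$ in a finite set, and a reward $Y\in[0,1]$. The logging policy may depend on an unobserved variable. Tan's model with parameter $\Gamma>1$ requires its odds for each action to be within a factor $\Gamma$ of the odds of $p_{\rm obs}(t|x)$. The evaluated policy $\pi(t|x)$ is any given measurable policy.

**Assumption 1 (Known design).** The density $p_{\rm obs}(t,x)$ is known and lies in $[1/M,M]$.

### 2.2 Conditional Moment Constraints and Their Dual

Put $\Gamma_\pm=p_{\rm obs}(t|x)+(1-p_{\rm obs}(t|x))\Gamma^{\pm1}$. The lower bound on the policy value studied by Ishikawa and He (2023) is

$$V^{\rm CMC}=\inf\Big\{\mathbb E\Big[\tilde w\,\frac{\pi(T|X)}{p_{\rm obs}(T|X)}Y\Big]:\ \Gamma_-\le\tilde w\le\Gamma_+,\ \ \mathbb E[\tilde w|T,X]=1\Big\}.$$

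Let $\tau=1/(1+\Gamma)$ and $\rho(v)=v(\tau-1\{v\le0\})$. For every $\eta$,

$$\tilde w(Y-\eta)\ge(Y-\eta)-(\Gamma_+-\Gamma_-)\rho(Y-\eta).$$

Some feasible $\tilde w$ gives equality when $\eta$ is the conditional $\tau$-quantile. This yields the known dual formula

$$V^{\rm CMC}=\mathbb E\Big[\frac{\pi(T|X)}{p_{\rm obs}(T|X)}Y\Big]-\sum_t\int\omega_t(x)\min_\eta\mathbb E[\rho(Y-\eta)|t,x]\,dx,\tag{1}$$

where $\omega_t(x)=\pi(t|x)(\Gamma_+-\Gamma_-)p_{\rm obs}(x)$.

### 2.3 Credibility and Smoothness

Fix $\alpha\in(0,1/2)$. A possibly randomized statistic $\hat V$ is **credible** if

$$\mathbb P(\hat V\le V^{\rm CMC})\ge1-\alpha\quad\text{for every $n$ and every conditional law of $Y$ given $(T,X)$.}$$

Smoothness is used only to measure sharpness. Let $s>0$ and let $B=(B_k)_{k\ge0}$ be constants. The class $\mathcal P(s,B)$ consists of the conditional distribution functions $F(y|t,x)$ whose density on $[0,1]$ is at least $1/B_0$ and which satisfy

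$$\|\partial_y^kF(y|t,\cdot)\|_{C^s}\le B_k\qquad\text{for all }k,y,t.$$

Here $C^s$ is the usual Hölder norm. Neither $\pi$ nor $p_{\rm obs}$ needs to be smooth.

## 3 CERTIFIED DUAL BOUNDS

### 3.1 Reduction and Notation

Hoeffding's inequality handles the first term of (1). We treat the remaining terms one action at a time. Rejection sampling gives order $n$ observations with $X$ uniform and $Y\sim F(\cdot|t,X)$. After rescaling, we need an upper confidence bound for

$$R=\min_{\eta(\cdot)}L(\eta),\qquad L(\eta)=\mathbb E[\omega(X)\rho(Y-\eta(X))],\qquad0\le\omega\le1.$$

We split the data into independent folds, some of Poisson size. If the data run out, which has negligible probability, we report a trivial bound. We do the same for $n$ below a constant $n_0$.

Write $\beta=d/s$. We may assume $\beta>2$, since otherwise we can lower $s$ to $2d/5$ and enlarge $B$. Level $j$ consists of the dyadic cubes of side $\ell_j=2^{-j}$. Set

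$$\delta_j=\ell_j^s,\qquad D_j=\ell_j^{-d}=\delta_j^{-\beta},\qquad h=n^{-1/(2+\beta)}.$$

Given a target accuracy $r<h^2$, we use the levels $j_0\le j\le J$, where $\delta_{j_0}\asymp h$ and $\delta_J^2\asymp r$.

Fix a small $\varepsilon>0$, and put $w_0\asymp n^{-\varepsilon}$ (a power of two) and $N=\lceil s\rceil+\lceil1/\varepsilon\rceil$. We write $a\lesssim b$ if $a\le n^{c_0\varepsilon}b$ for $n\ge n_0$, where $c_0$ depends only on $(s,d)$. The constants $C$, $c$ and $n_0$ may depend on all the fixed parameters, but never on the unknown distribution.

### 3.2 A Dual Solution That Is Never Computed

On one fold we estimate the conditional density by local polynomials of high order, with bandwidths $\ell_{j_0}$ in $x$ and $w_0$ in $y$. Over $\mathcal P(s,B)$, the standard bias and variance bounds give uniform error $\lesssim h$ with probability $1-o(1)$. The *pilot* is the member of a fixed finite $1/n$-net of $\mathcal P(s,B)$ whose density is uniformly closest to this estimate.

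We condition on the pilot. The *regular case* is the case in which the truth lies in $\mathcal P(s,B)$ and the pilot has the stated accuracy.

Let $\hat\eta(x)$ be the pilot's $\tau$-quantile, and let $\hat H(x)$ be its density there. Both have bounded $C^s$ norm by the implicit function theorem, and $\hat\eta$ stays away from $0$ and $1$.

Until Appendix C, $y$ denotes the residual $Y-\hat\eta(X)$. Let $P$ and $\hat P$ be the laws of $(X,y)$ under the truth and under the pilot. Put $\mu=P-\hat P$, and write $\mu f$ for $\int f\,d\mu$. Define

$$g=\frac{1\{y\le0\}-\tau}{\hat H(x)},\qquad\Delta(x)=\mathbb E[g|x],\qquad\Phi(q)=\int\omega\hat H\Big(q\Delta+\frac{q^2}2\Big)dx.$$

We have the identity

$$\rho(y-q)-\rho(y)=q\hat Hg+f_q,\qquad f_q=(q-y)\big(1\{y\le q\}-1\{y\le0\}\big).$$

The pilot density is Lipschitz. Hence, for every $P$ and every $q$ with $\|q\|_\infty\le w_0$,

$$R\le L(\hat\eta+q)=L(\hat\eta)+\Phi(q)+\mu(\omega f_q)+O(\|q\|_3^3).\tag{2}$$

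Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree at most $N$ on each level-$j$ cube. We aim to use the Newton step $q^\circ=-\Pi_J\Delta$ in (2).

The step $q^\circ$ cannot be learned accurately, but its value can be estimated. Two Poisson folds give independent unbiased estimates $\hat q_1,\hat q_2$ of $q^\circ$, obtained by estimating each of its coefficients by a normalized sum. On a third fold, let

$$\hat U=\hat{\mathbb E}\Big[\omega\Big(\rho(y)+\hat H\hat q_1g+\tfrac12\hat H\hat q_1\hat q_2\Big)\Big].$$

This statistic is unbiased for $L(\hat\eta)+\Phi(q^\circ)$.

### 3.3 Certifying the Remainder

It remains to control the last two terms of (2) without assuming anything about $P$. We do so with tests.

**Lemma 1 (Certification).** *Let $E_1,\dots,E_K$ be disjoint sets of volume at most $v$. Let $|\chi_l|\le C1_{E_l}$ and $k\in\{2,4\}$. Suppose that a known number $\varsigma$ bounds $\|(\mu\chi_l)_l\|_{\ell^k}$ in the regular case. Then there is a test that accepts in the regular case and, for arbitrary $P$, rejects unless*

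$$\|(\mu\chi_l)_l\|_{\ell^k}\lesssim\varsigma+\Big(\frac{K^{1/k}v+1/n}n\Big)^{1/2}.\tag{3}$$

*Both error probabilities are at most $e^{-c\log^2n}$.*

We say that (3) is *certified*, and we call its two terms the *signal* and the *noise*. Appendix A lists polynomially many such inequalities. Together they imply that $R-L(\hat\eta)-\Phi(q^\circ)\lesssim r$. We report

$$\hat R=\begin{cases}\hat U+Cn^{-1/2}+n^{c_0\varepsilon}r&\text{if all the tests accept,}\\1&\text{otherwise.}\end{cases}\tag{4}$$

## 4 THEORETICAL ANALYSIS

We state the results here and prove them in the appendices.

### 4.1 The Optimal Exponent

In terms of $\beta=d/s$, the exponent is

$$\zeta=\min\Big\{\frac12,\ \frac8{4+3\beta},\ \max\Big(\frac2{1+\beta},\ \frac2{2+\beta}+\frac2{d+3}\Big)\Big\}.$$

We have $\zeta=1/2$ exactly when $s\ge s_d$, where

$$s_d=\begin{cases}d/4,&d\le9,\\ d(d-1)/(2d+14),&9\le d\le17,\\ d/3,&d\ge17.\end{cases}$$

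**Theorem 1 (Attainable sharpness).** *Under Assumption 1, for every $s$, $B$ and $\varepsilon>0$ there are a credible $\hat V$ and a constant $C$ such that, for all $n$,*

$$\inf_{\mathcal P(s,B)}\mathbb P\big(V^{\rm CMC}-\hat V\le Cn^{-\zeta+\varepsilon}\big)\ge1-\alpha.$$

*If $s>s_d$, the gap can be taken to be $Cn^{-1/2}$.*

**Theorem 2 (No credible bound is sharper).** *Let $T$ be binary, $X$ uniform, $p_{\rm obs}(t|x)=1/2$ and $\pi(1|x)=1$. There is a sequence $B$ such that, for every $s$, every $\varepsilon>0$ and every credible $\hat V$,*

$$\liminf_{n\to\infty}\sup_{\mathcal P(s,B)}\mathbb P\big(V^{\rm CMC}-\hat V\ge n^{-\zeta-\varepsilon}\big)\ge1-\alpha.$$

In this instance, $V^{\rm CMC}$ is the policy value under some admissible confounder (Dorn and Guo, 2023). Theorem 2 therefore applies to every procedure that covers the true policy value throughout Tan's model.

### 4.2 Unknown Context Distribution

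**Theorem 3.** *Suppose that only $p_{\rm obs}(t|x)\ge1/M$ is known. There is a bound that is credible for every law of $X$ and has the following property. Over $\mathcal P(s,B)$ and all context densities in $[1/M,M]$, its gap is at most $C(n^{-1/2}+n^{-2s/(s+d)+\varepsilon})$ with probability at least $1-\alpha$.*

By Theorem 2, this exponent is optimal if $s\ge d/3$ or $d+3\ge(1+\beta)(2+\beta)$.

### 4.3 Comparison with Point Estimation

**Proposition 4.** *Under Assumption 1, $V^{\rm CMC}$ can be estimated over $\mathcal P(s,B)$ with error $O_{\mathbb P}(n^{-1/2}+n^{-3s/(2s+d)+\varepsilon})$.*

This exponent exceeds $\zeta$ whenever $\zeta<1/2$. The following table compares the exponents in four examples.

| $(d,s)$ | Fitted dual solution | Optimal credible bound | Proposition 4 |
|---|---|---|---|
| $(4,1)$ | $1/3$ | $1/2$ | $1/2$ |
| $(20,5)$ | $1/3$ | $29/69$ | $1/2$ |
| $(40,10)$ | $1/3$ | $2/5$ | $1/2$ |
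| $(8,1)$ | $1/5$ | $2/7$ | $3/10$ |

The first three rows share the ratio $s/d$. Unlike the usual nonparametric exponents, $\zeta$ is not a function of that ratio alone.

## 5 CONCLUSION

We determined the optimal exponent for credible bounds under the marginal sensitivity model, at every smoothness and dimension. Credibility costs less than fitting a dual solution does, but below $s_d$ it has a polynomial cost.

The construction is a theoretical one, and we make no claim about its constants or running time. Subpolynomial factors, the remaining exponents for unknown context distributions, and $f$-divergence sensitivity models are left open.

## A Proof of Theorem 1

### A.1 Choice of the Target Accuracy

We require

$$h^2>r\ge\max\{h^3,\ h^{2+\beta/4},\ n^{-4/(4+\beta)},\ n^{-8/(4+3\beta)}\},\tag{5}$$

together with one of the two conditions

$$\text{(I)}\quad r\ge\max\{h^{5/2},n^{-2/(1+\beta)}\},\qquad\qquad\text{(II)}\quad r\ge h^2n^{-2/(d+3)}.$$

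The maximum in (5) is polynomially smaller than $n^{-1/2}$ if $\beta<4$, and it equals its last term if $\beta\ge4$. The same holds for the maximum in (I), with $3$ in place of $4$. Thus $r=n^{-\zeta}$ is admissible. If $s>s_d$, we instead take $r=n^{-1/2-c}$, which is admissible for a small $c=c(s,d)>0$.

Put $\sigma_j=D_j^{1/4}n^{-1/2}$ and $e_j=D_j^{3/2}n^{-2}$. For $j_0\le j\le J$, (5) gives

$$\sigma_j\lesssim\delta_j,\qquad\delta_j\sigma_j\lesssim r,\qquad e_j\lesssim r,\qquad\delta_je_j^{1/2}\lesssim r,\qquad D_j\lesssim n^2r^2.\tag{6}$$

Each expression is a multiple of a power of $\delta_j$, so it suffices to check the endpoints. At $j_0$ we have $\sigma_j\asymp h^{1+\beta/4}$ and $e_j\le Ch^4$. At $J$ we have $\sigma_j^2\le Cr$ and $e_j\le Cr$.

### A.2 Proof of Lemma 1

Take a Poisson sample $(z_i)$ with intensity $n'P$, where $n'\asymp n/\log^2n$. Let $T_l$ be $k!$ times the coefficient of $a^k$ in

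$$e^{-a\hat P\chi_l}\prod_i\big(1+a\chi_l(z_i)/n'\big).$$

This expression has mean $e^{a\mu\chi_l}$. The product of its values at $a$ and $a'$ has mean $\exp\{(a+a')\mu\chi_l+aa'P\chi_l^2/n'\}$. Therefore

$$\mathbb ET_l=(\mu\chi_l)^k,\qquad\operatorname{Var}T_l=\sum_{i=1}^k\binom ki^2i!\,\Big(\frac{P\chi_l^2}{n'}\Big)^i(\mu\chi_l)^{2(k-i)}.$$

Write $\theta=\|(\mu\chi_l)\|_{\ell^k}$, $\theta_0=\|(P(E_l))\|_{\ell^k}$ and $\sigma^2=\theta_0/n'$. The $T_l$ are independent, so Hölder's inequality gives $\operatorname{Var}\sum_lT_l\le C(\sigma^2\theta^{2k-2}+\sigma^{2k})$. By the inequalities of Chebyshev and Young, $\hat\theta=(\sum_lT_l)_+^{1/k}$ satisfies

$$\theta/2-C\sigma\le\hat\theta\le2\theta+C\sigma$$

with probability at least $0.9$.

Apply the same construction to the indicators $1_{E_l}$, without centering. This gives $\hat\theta_0$ with $\theta_0/3-C/n'\le\hat\theta_0\le3\theta_0+C/n'$, again with probability at least $0.9$.

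Let $\bar\theta=K^{1/k}v+1/n'$. Accept if $\hat\theta_0\le C'\bar\theta$ and $\hat\theta\le C'(\varsigma+\sqrt{\bar\theta/n'})$, for a large constant $C'$. In the regular case $P(E_l)\le Cv$, so the test accepts with probability at least $0.8$.

Now suppose that (3) fails. If $\theta_0$ exceeds a large multiple of $\bar\theta$, the first condition fails with probability at least $0.9$. Otherwise the second does. A majority vote over $\lceil\log^2n\rceil$ independent samples finishes the proof. $\square$

We often use the lemma for projections. Suppose that each of $K$ boxes of volume $v$ carries a bounded number of orthonormal functions, each bounded by $Cv^{-1/2}$. Apply the lemma to these functions times $\sqrt v$. The $L^k$ norm of the associated projection of $\mu$ is then certified with $v^{1/k-1}$ times the noise in (3). Two cases occur below.

- **(P1)** If $K\asymp D_j$ and $v\asymp1/D_j$ up to a factor $w_0$, the noise is $\lesssim\sigma_j$ in $L^2$ and $\lesssim e_j^{1/4}$ in $L^4$.
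- **(P2)** If $nv\sqrt K\gtrsim1$, the noise in $L^2$ is $\lesssim K^{1/4}n^{-1/2}$.

In Sections A.3–A.5, $P$ is any law that satisfies all the certified inequalities introduced there.

### A.3 The Size of the Step

Write $q^\circ=\sum_jq_j^\circ$, where $q_{j_0}^\circ=-\Pi_{j_0}\Delta$ and $q_j^\circ=-(\Pi_j-\Pi_{j-1})\Delta$ for $j>j_0$. The coefficients have the form $\int\varphi\Delta=\mu(\varphi1\{y\le0\}/\hat H)$.

In the regular case $|\Delta|\lesssim h$ and $\|\Delta\|_{C^s}\le C$, so $|q_j^\circ|\lesssim\delta_j$. By (P1) we certify

$$\|q_j^\circ\|_2\lesssim\delta_j,\qquad\|q_j^\circ\|_4^4\lesssim\delta_j^4+e_j.$$

Define $q_j$ on each level-$j$ cube as follows. If $\sup|q_j^\circ|>w_0^2$ on the cube, put $q_j=0$. Otherwise, round the monomial coefficients of $q_j^\circ$ to multiples of $n^{-2}$. Let $q=\sum_jq_j$, with partial sums $q_{\le j}$ and $q_{<j}$.

On each level-$j$ cube, let $b_j$ be the least power of two that is at least $\max\{\delta_j,\sup|q_j|\}$. Norms on polynomials of degree at most $N$ are equivalent. Hence, by Cauchy–Schwarz and (6),

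$$\|b_j\|_2\lesssim\delta_j,\qquad\|b_j\|_4^4\lesssim\delta_j^4+e_j,\qquad\|b_j\|_3^3\lesssim\delta_j(\delta_j^2+e_j^{1/2})\lesssim r.\tag{7}$$

Also $\sum_jb_j=o(w_0)$ uniformly, and

$$\|q-q^\circ\|_1\lesssim w_0^{-6}\sum_j\|q_j^\circ\|_4^4+n^{-1}\lesssim r.$$

Since $\Delta$, $q$ and $q^\circ$ are bounded, we obtain $|\Phi(q)-\Phi(q^\circ)|+\|q\|_3^3\lesssim r$. By (2), it remains to prove

$$|\mu(\omega f_q)|\lesssim r.\tag{8}$$

### A.4 The Remainder under Condition (I)

Here we run a test in every cube for every possible position of the step. Let $I_i=1\{y\le q_{\le i}\}-1\{y\le q_{<i}\}$. Then

$$f_q=\sum_i\Big[(q_{\le i}-y)I_i+\sum_{j>i}q_jI_i\Big],$$

and $|q_{\le i}-y|\le b_i$ wherever $I_i\ne0$.

Fix $i\le j$ and a level-$i$ cube. Because of the rounding, the pair $(q_{<i},q_{\le i})$ has only polynomially many possible values on this cube. For each value, apply Lemma 1 with $k=2$ and the following choices.

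- The sets are the parts of $\{I_i\ne0\}$ above the level-$j$ subcubes. Thus $K=D_j/D_i$ and $v=b_i/D_j$.
- For $j>i$, the functions are $\omega\varphi I_i$, where $\varphi$ runs over the monomials of degree at most $N$ rescaled to the subcube.
- For $j=i$, the single function is $\omega(q_{\le i}-y)I_i/b_i$.

The accuracy of the pilot makes the signal $\lesssim hv\sqrt K$. Condition (I) gives $v\sqrt K\ge\delta_J/D_J\gtrsim1/n$, so the noise is $\lesssim(v\sqrt K/n)^{1/2}$. Sum the squared bounds over the level-$i$ cubes. By (7), the total is

$$\lesssim\frac{h^2\delta_i^2}{D_j}+\frac{\delta_i}n\sqrt{\frac{D_i}{D_j}}.$$

The $(i,j)$ term of $\omega f_q$ is a linear combination of the tested functions. Its coefficients have $\ell^2$ norm $\lesssim\delta_j\sqrt{D_j}$. By Cauchy–Schwarz, its contribution to (8) is

$$\lesssim h\delta_i\delta_j+\delta_j\Big(\frac{\delta_i\sqrt{D_iD_j}}n\Big)^{1/2}\lesssim h^3+\delta_j^{3/2}\Big(\frac{D_j}n\Big)^{1/2}.$$

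Here we used that $\delta_i\sqrt{D_i}$ increases with $i$, since $\beta>2$. The last term is of order $h^{5/2}$ at $j_0$. At $J$ it is $O(r)$ by (I). Summing over the $O(\log^2n)$ pairs proves (8).

### A.5 The Remainder under Condition (II)

Here we pool all the cubes in each test, and use boxes adapted to the slope of the step. Since $\omega=(1+\omega)-1$, linearity lets us assume $1\le\omega\le2$. Projections in this section are taken in $L^2(\omega\,dx\,dy)$.

**Grouping the cubes.** Fix $j$. It suffices to treat

$$f=f_{q_{\le j}}-f_{q_{<j}}=(q_{\le j}-y)_+-(q_{<j}-y)_+-q_j1\{y\le0\}.$$

On a level-$j$ cube, let $A$ be the least power of two that is at least $\sum_{i\le j}b_i$. Choose $i\le j$ to maximize $b_i/\ell_i$, and put $b=b_i$ and $S=b/\ell_i$. The polynomials $q_{\le j}$ and $q_{<j}$ are bounded by $A$, and their gradients are $\lesssim S$. Moreover, $S\ell_j\le b\le A$ and $|f|\le2b_j1\{|y|\le A\}$.

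Group the cubes by the value of $(A,i,b,b_j)$. There are polylogarithmically many groups. Fix one, let $m$ be its volume, and restrict $f$ to it. By (7),

$$\begin{gathered}mb_j^2\lesssim\delta_j^2,\qquad mb^2\lesssim\delta_i^2,\qquad mb^4\lesssim\delta_i^4+e_i,\\ mA^2\lesssim h^2,\qquad mA^3\lesssim r,\qquad mA^4\lesssim h^4+e_j.\end{gathered}\tag{9}$$

**Boxes.** For dyadic $w\le w_0$, a *$w$-box* is the product of a dyadic cube of side $\min\{\ell_j,w/S\}$ and an interval $(kw,(k+1)w]$. These partitions are nested. Let $\mathsf P_w$ project onto the functions that are polynomials of degree at most $N$ on each $w$-box.

Let $U_w$ be the union of the $w$-boxes above our group that meet the graph of $q_{\le j}$ or of $q_{<j}$. Every vertical line meets $U_w$ in length $\lesssim w$. On any $w$-box, each positive part in $f$ is either a polynomial or of size $\lesssim w$, and the last term of $f$ is a polynomial. Since $\mathsf P_w$ is bounded in supremum norm,

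$$|f-\mathsf P_wf|\lesssim\min\{w,b_j\}1_{U_w}.\tag{10}$$

Let $\underline w$ be the largest power of two not exceeding $\min\{b,\sqrt{r/m}\}$. Then $\underline w\gtrsim\sqrt r$.

Put $f'=\min\{\underline w,b_j\}1_{U_{\underline w}}$. This function equals $\mathsf P_{\underline w}f'$, is bounded by $b_j1\{|y|\le2A\}$, and satisfies (10) for $w\ge\underline w$. Also $\hat P(\omega f')\lesssim m\underline w^2\le r$. Using (10) and $P+\hat P=\mu+2\hat P$, we get

$$|\mu(\omega f)|\lesssim|\mu(\omega\mathsf P_{\underline w}f)|+|\mu(\omega\mathsf P_{\underline w}f')|+r.$$

For $\tilde f\in\{f,f'\}$, we now bound the contribution of each term in

$$\mathsf P_{\underline w}\tilde f=\mathsf P_{w_0}\tilde f+\sum_{\underline w\le w<w_0}(\mathsf P_w-\mathsf P_{2w})\tilde f.$$

The signals come from one approximation fact. In the regular case, consider a box in $\{|y|\le4w_0\}$ of side at most $\ell$ and height at most $w_0$. On this box the density of $\mu$ is within $C(\ell^s+1/n)$ of a polynomial of degree $N$. To see this, Taylor expand to order $\lceil1/\varepsilon\rceil$ in $y$, and then expand each coefficient in $x$.

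**The first term.** On $(-w_0,w_0]$, expand the projection $\mathsf P_{w_0}\mu$ as a telescoping sum over the context levels $j_0\le l\le j$. The term at level $l$ has signal $\lesssim\delta_l$. This follows from the approximation fact for $l>j_0$, and from the accuracy of the pilot for $l=j_0$.

By (P1), we certify for each term the same bounds as in (7). Thus $\|\mathsf P_{w_0}\mu\|_3\lesssim r^{1/3}$ on this strip. Since $|\mathsf P_{w_0}\tilde f|\lesssim A^2$, Hölder's inequality bounds the contribution by $A^2m^{2/3}r^{1/3}\lesssim r$.

**The other terms.** Put $\bar A=\max\{A,w\}$ and $D(w)=\max\{D_j,(S/w)^d\}$. The function $(\mathsf P_w-\mathsf P_{2w})\tilde f$ is supported in $\{|y|\le4\bar A\}$, and

$$\|(\mathsf P_w-\mathsf P_{2w})\tilde f\|_2\lesssim\sqrt m\,\min\{w,b_j\}\,\frac{\min\{w,A\}}{\sqrt w}.\tag{11}$$

For $w\le A$ this follows from (10). For $w>A$ it follows from $|\mathsf P_w\tilde f|\lesssim b_jA/w$.

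For every possible $(j,S,A,w)$, certify the $L^2$ norm of $(\mathsf P_w-\mathsf P_{2w})\mu$ on the whole strip $\{|y|\le4\bar A\}$. These tests do not require knowledge of the group.

The signal is $\lesssim\delta_j\sqrt{\bar A}$. By (9), its product with (11) is

$$\lesssim\delta_j\sqrt m\,A^2\lesssim\delta_j(h^2+e_j^{1/2})\lesssim r.$$

For the noise, we have $K\asymp D(w)\bar A/w$ and $v\asymp w/D(w)$. By (P2), the noise is $\lesssim(D(w)\bar A/w)^{1/4}n^{-1/2}$, provided that

$$D(w)\lesssim n^2w^2.\tag{12}$$

If $w\ge S\ell_j$, then $D(w)=D_j$, and (12) follows from (6). The product of the noise with (11) is then $\lesssim\sqrt m\,b_j\sigma_j\lesssim\delta_j\sigma_j\lesssim r$.

Suppose instead that $\underline w\le w<S\ell_j$. Then $\underline w\asymp\sqrt{r/m}$ and $D(w)=D_i(b/w)^d$. The fourth power of the product is $\lesssim\mathcal N(w)$, where

$$\mathcal N(w)=m^2w^5A\,D_i(b/w)^d\,n^{-2}.$$

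We claim that $\mathcal N(w)\lesssim r^4$ on $[\underline w,b]$. The claim also gives (12), because $mw^2\gtrsim r$ and $wA\gtrsim r$ then imply $D(w)\lesssim n^2r$.

Since $\mathcal N$ is a multiple of a power of $w$, we check the endpoints. At $w=b$, (9) gives $\mathcal N(b)\lesssim(\delta_i\sigma_i)^4\lesssim r^4$.

For $w=\underline w$, define the real number $d'$ by $r=h^2n^{-2/(d'+3)}$. Condition (II) gives $d'\ge d$. The first two lower bounds in (5) give $d'\ge2\beta+1$ and $d'\ge5+16/\beta$. Averaging them gives

$$d'\ge\beta+3+8/\beta.\tag{13}$$

As $b/\underline w\ge1$, we may replace $d$ by $d'$ in $\mathcal N(\underline w)$. The claim then becomes

$$bA\,(mb^2)^{(d'-1)/2}D_i\lesssim n^2r^{(d'+3)/2}=h^{d'+1-\beta}.\tag{14}$$

*Case $e_i\le\delta_i^4$.* By (9), the left side of (14) is

$$(mA^2)^{1/2}(mb^4)(mb^2)^{(d'-4)/2}D_i\lesssim h\,\delta_i^{d'-\beta}\lesssim h^{d'+1-\beta}.$$

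*Case $e_i>\delta_i^4$.* This means that $\delta_J\le\delta_i<\delta_*:=h^{1+\beta/(8+3\beta)}$. Since $A\le1$, the left side of (14) is at most

$$(mb^4)^{1/2}(mb^2)^{(d'-2)/2}D_i\lesssim e_i^{1/2}\delta_i^{d'-2}D_i.$$

This is a multiple of a power of $\delta_i$, so we again check the endpoints. At $\delta_J$ it is $\lesssim r^{(d'-1)/2}n^2r^2$ by (6). At $\delta_*$ it equals $\delta_*^{d'-\beta}$, which is at most $h^{d'+1-\beta}$ by (13).

This proves (14), and hence (8).

### A.6 Completion of the Proof

For every $P$, the estimates $\hat q_1$ and $\hat q_2$ have bounded means and pointwise variances at most $CD_J/n$. They are also independent across level-$J$ cubes. The expected conditional variance of $\hat U$ given $(\hat q_1,\hat q_2)$ is at most $C(1+D_J/n)^2/n$. Its conditional mean has variance at most $CD_J^{-1}(D_J/n+D_J^2/n^2)$. Therefore

$$\operatorname{sd}(\hat U)\le C(n^{-1/2}+D_Jn^{-3/2})\le C'(n^{-1/2}+e_J).\tag{15}$$

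*Credibility.* If $P$ violates a certified inequality, the corresponding test rejects with probability $1-o(1)$, and then $\hat R=1\ge R$. Otherwise, (2) and (8) give $R-\mathbb E\hat U\lesssim r$. By (15) and Chebyshev's inequality, the constants in (4) can be chosen to give any prescribed coverage.

*Sharpness.* In the regular case, all the tests accept with probability $1-o(1)$, since there are only polynomially many. The true density at $\hat\eta$ differs from $\hat H$ by $\lesssim h$, and $|\Delta|\lesssim h$. A Taylor expansion of the conditional risk gives

$$\Big|R-L(\hat\eta)+\tfrac12\int\omega\hat H\Delta^2\Big|\lesssim h^3.$$

Moreover, $\Phi(q^\circ)=-\frac12\int\omega\hat H\Delta^2+\frac12\int\omega\hat H(\Delta+q^\circ)^2$. Hence

$$|\mathbb E\hat U-R|\lesssim h^3+\delta_J^2.\tag{16}$$

Thus $\hat R-R\le Cn^{-1/2}+Cn^{c_0\varepsilon}r$ with any prescribed probability. Divide $\alpha$ among the terms of (1) and take $\varepsilon$ small. $\square$

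## B Proofs of Proposition 4 and Theorem 3

**Proof of Proposition 4.** Use $\hat U$ with $\delta_J^2\asymp h^3$, and run no tests. Then $D_Jn^{-3/2}\asymp h^3$. The bounds (15) and (16) do not use (5), and they give the result. $\square$

**Proof of Theorem 3.** Rejection sampling now produces contexts from the unknown law $P_X$, and $\omega$ is proportional to $\pi(\Gamma_+-\Gamma_-)$. We give $\hat P$ the marginal $P_X$, and we integrate against $P_X$ in $\Phi$ and in (2).

Take $r=n^{-2/(1+\beta)}$ if $\beta\ge3$, and $r=n^{-1/2-c}$ otherwise. Then (5) and (I) hold, and $D_J/n\le C\delta_J$. We follow Sections A.3, A.4 and A.6 with three changes.

First, we test by counting that every level-$J$ cube has $P_X$-mass at most $C/D_J$. Since $n/D_J$ grows polynomially, Chernoff's inequality makes this test reliable up to a factor of two. Under this mass bound, $L^k(P_X)$ norms of piecewise polynomials are bounded by a constant times their Lebesgue norms. Also $\hat P(E_l)\le Cv$ for every set used in Sections A.3 and A.4.

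Second, $\hat P\chi_l$ is now unknown. In Section A.2 we replace $\chi_l$ by the known function $\chi_l-\hat P[\chi_l|x]$ and omit the centering. The new function has mean $\mu\chi_l$ and second moment at most $C(P(E_l)+v)$. The sets $E_l$ lie above disjoint cubes, so the $T_l$ remain independent. Lemma 1 follows as before.

Third, we calibrate the step on a separate fold. On each level-$J$ cube, choose a polynomial $a(x)$ of degree at most $2N$ such that $\hat{\mathbb E}[a\varphi]=\int\varphi\,dx$ for all polynomials $\varphi$ of degree at most $2N$ on that cube. If there is no solution bounded by a suitable constant $C$, report the trivial bound. Otherwise put

$$q^\circ=-\sum_\varphi\mathbb E[ag\varphi]\,\varphi,$$

where $\varphi$ runs over an orthonormal basis of the range of $\Pi_J$. For arbitrary $P$, the coefficients of $q^\circ$ are still of the form required in Section A.3. Under the mass bound, $q^\circ$ is bounded and (15) holds. Credibility follows as before.

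In the regular case, Bernstein's inequality shows that the empirical Gram matrices have relative error $\lesssim\sqrt{D_J/n}$, uniformly over the cubes, with probability $1-o(1)$. So the calibration succeeds. On each cube, $\Delta$ is within $C\delta_J$ of a polynomial of size $\lesssim h$. Consequently

$$\|q^\circ+\Delta\|_\infty\lesssim\delta_J+h\sqrt{D_J/n}\lesssim\delta_J,$$

because $h^2\le\delta_J$. This supplies both the signals of Section A.3 and the bound (16). $\square$

## C Proof of Theorem 2

### C.1 Two Priors

Let the rewards of action $0$ be uniform. By (1),

$$V^{\rm CMC}=\int v(F(\cdot|1,x))\,dx,\qquad v(F)=\mathbb E_FY-c_\Gamma\min_\eta\mathbb E_F\rho(Y-\eta),$$

where $c_\Gamma=(\Gamma-\Gamma^{-1})/2$.

For each term of $\zeta$ we construct two priors. The first is supported on $\mathcal P(s,B)$, and the second is unrestricted. We show that their mixture laws have total variation distance $o(1)$. We also find $v_n$ such that, with probability $1-o(1)$, $V^{\rm CMC}\le v_n$ under the second prior and $V^{\rm CMC}\ge v_n+\text{gap}$ under the first.

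Credibility forces $\hat V\le v_n$ with probability at least $1-\alpha-o(1)$ under the second mixture, and hence under the first. This proves the theorem with that gap. Since $\varepsilon$ is arbitrary, a gap of $cn^{-\zeta-2\varepsilon}$ suffices.

We may give the statistician a Poisson number of observations with mean $2n$. The observations with $T=1$ then form a Poisson process with intensity $n\,p(y|1,x)$. Let $\mathcal L_a$ be the likelihood ratio of the conditional density $1+a$ against the uniform density. Under the uniform density,

$$\mathbb E[\mathcal L_a\mathcal L_{a'}]=\exp(n\langle a,a'\rangle).\tag{17}$$

Our priors are independent across cubes. It therefore suffices to show that the $\chi^2$ divergences of the cubes sum to $o(1)$.

Put $u_0=\min\{\tau,1-\tau\}/8$. Fix a smooth $G:[0,1]\to[0,1]$ with $G(0)=G(1)=0$ and $u_0|G'|\le1/2$, which equals $1$ exactly on $\{|y-\tau|\le u_0/2\}$. For $|u|\le u_0$, let

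$$F_u(y)=y-uG(y).$$

With $B_k=2+\|G^{(k)}\|_\infty$, the model $F_{u(x)}$ belongs to $\mathcal P(s,B)$ whenever $\|u\|_{C^s}\le u_0$. The $\tau$-quantile of $F_u$ is $\tau+u$ for $|u|\le u_0/2$. Moreover, $v(F_u)$ is an affine function of $u$ plus $c_\Gamma\gamma(u)$, where

$$\gamma(u)=\max_z\Big\{u\int_0^zG(\tau+y)\,dy-\frac{z^2}2\Big\}\le\frac{u^2}2,\tag{18}$$

with equality exactly when $|u|\le u_0/2$.

Finally, fix a smooth function $0\le\phi\le1$, compactly supported in the open unit cube. We take it equal to $1$ on the *core*, by which we mean the concentric cube of half the side.

### C.2 The Exponent $1/2$

Compare the density $1+u(2y-1)$ with the uniform density, for $u=n^{-1/2-\varepsilon}$. By (17), the $\chi^2$ divergence tends to zero. The first law stochastically dominates the second, and their means differ by $u/6$. The functional $v$ integrates the quantile function against weights $\Gamma_\pm\ge1/2$. So the gap is at least $u/12$.

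### C.3 The Exponent $8/(4+3\beta)$: Rare Large Shifts

This term matters only for $\beta>4$. Use $D\asymp\delta^{-\beta}$ equal cubes, where $\delta^2=n^{-8/(4+3\beta)-\varepsilon}$. Note that $D\ge n$. On each cube, let $u$ be an independent random multiple $\xi$ of the rescaled $\phi$.

- Under the first prior, $\xi=\pm\delta$ with equal probabilities. We choose the constant in $D$ so that $\|u\|_{C^s}\le u_0$.
- Under the second prior, $\xi=\pm u_0$ with probability $\delta^2/(2u_0^2)$ each, and $\xi=0$ otherwise.

The first three moments of $\xi$ agree under the two priors, and all the others differ by at most $\delta^2$. The second mixture has likelihood ratio at least $1/2$ on each cube. Expanding the exponential in (17) therefore bounds the $\chi^2$ divergence of one cube by $C(n/D)^4\delta^4$. The total is $O(n^4\delta^{4+3\beta})=o(1)$.

By (18), the mean of $V^{\rm CMC}$ is larger under the first prior by $c\delta^2$. Its standard deviation is $O(\delta/\sqrt D)=o(\delta^2)$ under both priors. This gives a gap of order $\delta^2$.

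### C.4 The Third Exponent: A Hidden Layer

Assume that the third term of $\zeta$ is strictly smaller than the other two, and that $\zeta+2\varepsilon<1/2$. The minimum of the other two terms is at most $3/(2+\beta)$. Hence $2/(d+3)<1/(2+\beta)$, which implies $s>2$. Put

$$w_*=n^{-\zeta/2}=\min\{n^{-1/(1+\beta)},\ hn^{-1/(d+3)}\},\qquad w=n^{-\varepsilon}w_*.$$

**The random surface.** In this section the side lengths are $\ell_l=\ell_0\lambda^l$ for $0\le l\le\Lambda$. Here $\ell_0$ and $\lambda$ are powers of two with $\ell_0^s\asymp h$ and $\ell_\Lambda^s\asymp w_*$. The depth $\Lambda$ is a constant, large enough that $\lambda^{-d}\le n^\varepsilon$. Note that $\lambda\to0$.

The *roots* are the dyadic cubes of side $\ell_0$. The children of a cube at depth $l$ are the dyadic cubes of side $\ell_{l+1}$ in its core. Cubes at depth $\Lambda$ are *leaves*. There are at most $n^2$ leaves, and their cores fill a constant fraction of the volume.

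Let $\delta_l=c\ell_l^s$. To a cube $Q$ at depth $l$ with lower corner $x_Q$, attach the function

$$\delta_l\,\phi(z)\,(\xi_0+\xi_1z_1+\dots+\xi_dz_d),\qquad z=(x-x_Q)/\ell_l.$$

All the coefficients $\xi$ are independent, with a fixed smooth density compactly supported in $(-1,1)$. Let $u$ be the sum of these functions. For small $c$ we have $\|u\|_{C^s}\le u_0$. Also $|u|\le Ch$, and $u$ is affine on the core of every leaf.

Under the first prior, each root independently uses $F_{u(x)}$ with probability $1/2$, and the uniform law otherwise.

**The layer.** Fix a large integer $k$. Let $\psi_0$ be smooth, even and supported in $[-1,1]$, and equal to a positive multiple of $z^{2k-2}$ near $0$. Scale it so that $\psi=\psi_0^{(2k)}$ is bounded by $1/2$. Then

$$\int_{-\infty}^0\psi=\int\psi=\int z\psi=0,\qquad\int\rho\psi=\psi_0^{(2k-2)}(0)>0.$$

For a leaf $Q$, let $\phi_Q$ be $\phi$ rescaled to the core of $Q$. The second prior is like the first, except that each root using $F_{u(x)}$ adds to its density the layer

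$$a_u(x,y)=\sum_Q\phi_Q(x)\,\psi\Big(\frac{y-\tau-u(x)}w\Big).$$

The layer preserves the conditional mean and the $\tau$-quantile. It increases the minimal risk at $x\in Q$ by $w^2\phi_Q(x)\int\rho\psi$. The mean of $V^{\rm CMC}$ therefore falls by at least $cw^2$.

Under either prior, the standard deviation of $V^{\rm CMC}$ is $O(h\ell_0^{d/2})=O(n^{-1/2})=o(w^2)$. So the gap is of order $w^2=n^{-\zeta-2\varepsilon}$. It remains to show that the layer cannot be detected.

**The second moment.** Work within one root. Let $u'$ be an independent copy of $u$, and put $Z=u-u'$. The layers lie where $G'=0$, so they are orthogonal to $uG'$ and $u'G'$. The first mixture has likelihood ratio at least $1/2$. Hence (17) gives

$$\chi^2\le\mathbb E[e^W(e^O-1)],\qquad W=n\|G'\|_2^2\int uu',\qquad O=n\langle a_u,a_{u'}\rangle.$$

Here $|W|\le Cnh^2\ell_0^d\le C'$. With $\Psi=\psi*\psi$, we have $O=\sum_QO_Q$, where

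$$O_Q=nw\int\phi_Q^2\,\Psi(Z/w)\,dx,\qquad|O_Q|\le C\kappa,\qquad\kappa:=nw\ell_\Lambda^d\le Cn^{-\varepsilon}.$$

The last inequality uses $w_*\le n^{-1/(1+\beta)}$.

The function $\Psi$ is the $2k$-th derivative of a bounded function. Integrate by parts $2k$ times in the coefficient $\xi_0$ of the leaf $Q$, holding all the other coefficients fixed. Each integration gains a factor $w/\delta_\Lambda=O(n^{-\varepsilon})$. For large $k$, the conditional mean of $O_Q$ is therefore $O(n^{-10})$. The same holds for $e^WO_Q$, because $W$ is affine in $\xi_0$ with bounded slope. Since $e^O-1-O\ge0$, it follows that

$$\chi^2\le C(\mathbb Ee^O-1)+O(n^{-8}).\tag{19}$$

**Where the two layers can overlap.** For a cube at depth $l$, let $Z_{<l}$ be the affine function that its strict ancestors contribute to $Z$. Call the cube *alive* if $|Z_{<l}|\le C_1\delta_l$ throughout it, where $C_1$ is a large constant.

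Consider a leaf that is not alive. On its core, either $|Z|>2w$ everywhere, or $|\nabla Z|\ge\delta_\Lambda/\ell_\Lambda$. In the first case $O_Q=0$. In the second case, integrating by parts $2k$ times in the direction of $\nabla Z$ gives $O_Q=O(n^{-10})$.

Given the coefficients of all non-leaf cubes, the $O_Q$ are independent. Let $N_*$ be the number of alive leaves. Hoeffding's lemma gives

$$\mathbb Ee^O\le(1+O(n^{-8}))\,\mathbb E\exp(C_2\kappa^2N_*).\tag{20}$$

**Counting the alive leaves.** Suppose that a child of a depth-$l$ cube is alive. Then $Z_{<l+1}$ has gradient $O(\delta_{l+1}/\ell_{l+1})$. Its affine extension to the parent is thus $O(\lambda^{s-1}\delta_l)=o(\delta_l)$. For large $C_1$, it follows that the parent is alive too.

Now condition on the ancestors of the parent and on $u'$. For a given child to be alive, each of the parent's $d$ slope coefficients must fall in an interval of length $O(\lambda^{s-1})$. Given the slopes, its coefficient $\xi_0$ must fall in an interval of length $O(\lambda^s)$. There are at most $\lambda^{-d}$ children. So the expected number of alive children is at most

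$$C\lambda^{-d}\lambda^{d(s-1)+s}=C\lambda^{s(d+1)-2d},$$

which tends to zero because $s>2$.

For a cube at depth $l$, let $N_Q$ count the alive leaves below it. Let $z_l$ be the supremum, over the coefficients of its ancestors, of the conditional mean of $\exp(C_2\kappa^2N_Q)-1$. Then $z_\Lambda\le C\kappa^2$.

Subtrees are conditionally independent, and only alive children contribute. If $\lambda^{-d}z_{l+1}\le1$, then $(1+z_{l+1})^p-1\le2pz_{l+1}$ for all $p\le\lambda^{-d}$. Therefore

$$z_l\le C\lambda^{s(d+1)-2d}\,z_{l+1}\le z_{l+1}.$$

The proviso holds at the leaves because $\lambda^{-d}\kappa^2=O(n^{-\varepsilon})$, and it persists by induction. Hence $z_0\le C\kappa^2(\ell_\Lambda/\ell_0)^{s(d+1)-2d}$.

Finally, combine (19) and (20), and sum over the $\ell_0^{-d}\le n$ roots. Up to an additive $o(1)$, the total $\chi^2$ divergence is at most

$$C\ell_0^{-d}(nw\ell_\Lambda^d)^2\Big(\frac{\ell_\Lambda}{\ell_0}\Big)^{s(d+1)-2d}\asymp n^{-2\varepsilon}\,n\Big(\frac{w_*}h\Big)^{d+3}\le n^{-2\varepsilon}.$$

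Here we used $nh^2\ell_0^d\asymp1$ and $w_*\le hn^{-1/(d+3)}$. The two mixtures therefore have total variation distance $o(1)$, which completes the proof. $\square$
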